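# Second-order optimality of lasso-type active set estimators among all estimators in small dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active set estimation in a linear Gaussian model with a full-rank design, under control of the probabilities of a false selection and of a missed large coefficient. Tardivel, Servien and Concordet minimised a norm of Bonferroni detection thresholds over a family of lasso-type estimators. We compare this family with all estimators, one coordinate at a time and for every design. If an estimator detects the coefficients exceeding $c_i$ standard errors, then a lasso-type estimator with the same error levels detects those exceeding $\sqrt{c_i^2+C\ell}$ standard errors. At fixed levels, $\ell=\log\kappa+\log\log p+O(1)$, where $1/\kappa$ is the smallest eigenvalue of the correlation matrix of the maximum likelihood estimator. The term $\log\kappa$ disappears when sign errors are controlled as well. Both remainders have the best possible order.

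**Keywords:** Lasso, Active set estimation, Detection threshold, Family-wise error rate, Minimax optimality.

## 1 Introduction

Suppose that we observe

$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma),\tag{1}$$

where the $n\times p$ matrix $X$ has rank $p$ and $\Gamma$ is known and invertible. The target is the active set $\mathcal A=\{i\mid\beta_i^*\ne0\}$. The maximum likelihood estimator $\hat\beta$ has variance $\Sigma=(X^T\Gamma^{-1}X)^{-1}$, standard errors $\sigma_i=\sqrt{\Sigma_{ii}}$ and correlation matrix $R$.

An estimator $\hat{\mathcal A}$ is any measurable, possibly randomised, function of $Y$ whose values are subsets of $[\![1,p]\!]$. We require that, for every $\beta^*\in\mathbb R^p$,

$$\mathbb P(\hat{\mathcal A}\subset\mathcal A)\ge1-\alpha,\tag{F}$$

$$\mathbb P\big(\{i\mid|\beta_i^*|>c_i\sigma_i\}\subset\hat{\mathcal A}\big)\ge1-\eta.\tag{D}$$

The numbers $c_i\ge0$ are the detection thresholds, measured in standard errors. If a sign $\hat s_i\in\{-1,1\}$ is reported with each selected index, (F) can be strengthened to

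$$\mathbb P(\forall i\in\hat{\mathcal A},\ \hat s_i\beta_i^*>0)\ge1-\alpha.\tag{S}$$

Tardivel et al. (preprint, Theorem 1) obtain (F) and (D) by orthogonalising the design and applying the lasso. Their thresholds come from a Bonferroni bound, and have minimal norm among orthogonalising transformations. Tardivel et al. (2021) optimise the volume of a rectangular confidence region instead. Neither result limits what another kind of estimator could achieve.

With a common threshold, (D) is the criterion behind the family-wise separation rates of Fromont et al. (2016), who derive minimax rates for independent Gaussian noise. Optimality results under dependence often restrict the competitors. Lehmann et al. (2005) consider monotone procedures, as do Li and Dong (2026) for two hypotheses. Meinshausen et al. (2011) compare with a single-step oracle.

For the related problem of support recovery, Butucea et al. (2018) find sharp minimax results for independent coordinates, and for separable selectors under dependence. Gao and Stoev (2020) find the first-order boundary for thresholding procedures under weak dependence. Gao and Aragam (2025) study the optimal order of the sample size over classes of random designs.

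This article gives a non-asymptotic comparison with all estimators, for each design and each vector of thresholds. Nothing is lost in the levels or in the leading constant, and the remainder has the optimal order. For instance, at fixed levels and with bounded $\kappa$, the optimal thresholds of order $\sqrt{\log p}$ are located to within $O(\log\log p/\sqrt{\log p})$ standard errors. Under (S), this holds without any condition on the design.

Section 2 describes the lasso-type estimators. Section 3 states the main theorem and the two lemmas on which it rests. Section 4 compares the result with that of Tardivel et al. and shows that the remainder is sharp. The proofs are in the appendix.

## 2 Orthogonal-columns case

Let $Z_i=(\hat\beta_i-\beta_i^*)/\sigma_i$, so that $Z$ has law $\gamma=\mathcal N(0,R)$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_s=\Phi^{-1}(s)$. Inequalities between vectors hold coordinatewise. Set

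$$a(t)=\mathbb P(\exists i,\ |Z_i|>t_i),\qquad \bar a(u)=\max_{s\in\{-1,1\}^p}\mathbb P(\exists i,\ s_iZ_i>u_i).$$

Then $\bar a(u)\le a(u)$ and $\bar a(u)\le\sum_i\bar\Phi(u_i)$.

Following Tardivel et al. (preprint), we give the design orthogonal columns. For $t\in(0,\infty)^p$, let $U_t$ be the $n\times n$ matrix whose first $p$ rows form $\operatorname{diag}((t_i\sigma_i)^{-1/2})\Sigma X^T\Gamma^{-1}$ and whose other rows vanish. The lasso criterion with tuning parameter $1$ becomes

$$\frac12\|U_t(Y-X\beta)\|^2+\|\beta\|_1=\sum_{i=1}^p\left\{\frac{(\hat\beta_i-\beta_i)^2}{2t_i\sigma_i}+|\beta_i|\right\}.$$

Its minimiser has support

$$\hat{\mathcal A}_t=\{i\mid|\hat\beta_i|>t_i\sigma_i\}$$

and signs $\hat s_i=\operatorname{sign}(\hat\beta_i)$. We also allow $t=0$ and $t=\infty$, which select everything and nothing. A *lasso-type estimator* is $\hat{\mathcal A}_t$, where $t$ is either fixed or drawn from two values independently of $Y$.

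**Proposition 1** *For $t,u\ge0$, the estimator $\hat{\mathcal A}_t$ satisfies (S) with $\alpha=a(t)$. It satisfies (D) with $c=t+u$ and $\eta=\bar a(u)$.*

This proposition is elementary. The next section gives a converse that applies to every estimator.

## 3 General case

The remainder depends on the design through

$$\kappa=1/\lambda_{\min}(R)\ge1\qquad\text{or}\qquad w=\mathbb E\|Z\|_\infty\le\sqrt{2\log(2p)}.$$

**Theorem 1** *Let $\alpha,\eta>0$ with $\alpha+\eta\le1/3$, and let $C=6\times10^4$. Suppose that some estimator satisfies (D) with thresholds $c$, together with (F) or (S). Set*

$$\ell=\log\frac{\kappa\log(ep)}{\alpha\eta}\ \text{ in case (F)},\qquad \ell=\log\frac{1+w}{\alpha\eta}\ \text{ in case (S)},\qquad c_i^+=\sqrt{c_i^2+C\ell}.$$

*1) There is a lasso-type estimator that satisfies (S) and (D), at the same levels $\alpha$ and $\eta$, with thresholds $c^+$.*

*2) If $\alpha=\eta$, then $a(c^+/2)\le\alpha$. Thus the non-randomised estimator $\hat{\mathcal A}_{c^+/2}$ has these properties.*

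Since $c_i^+\le c_i+C\ell/(2c_i)$, the loss decreases as the threshold grows. A single lasso-type estimator achieves this bound in all coordinates at once, however different the $c_i$ are.

The proof uses two lemmas. In both, $0<\delta\le10^{-6}$, $L=\log(1/\delta)$ and $H=\delta^{-1/2}$. The total mass of a measure $\nu$ is $|\nu|$.

The first lemma concerns a noise vector with one large marked coordinate. The vector can be resampled so that this coordinate hardly moves, while its index becomes hard to identify.

**Lemma 1** *Let $\nu$ be a measure on pairs $(x,i)\in\mathbb R^p\times[\![1,p]\!]$ whose $x$-marginal is at most $\gamma$. Assume that $25\sqrt L\le|x_i|\le H$ almost everywhere. There is a sub-Markov kernel from $(x,i)$ to $x'\in\mathbb R^p$ such that the resulting measure $\nu'$ on $(x,x',i)$ has the following properties.*

*a) $|\nu'|\ge|\nu|-\delta$, and the $x'$-marginal of $\nu'$ is at most the $x$-marginal of $\nu$.*

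*b) $|x_i'-x_i|\le352L/|x_i|$ almost everywhere.*

*c) For each $j$, the $x'$-marginal of the restriction of $\nu'$ to $\{i=j\}$ is at most $\delta^{10}\gamma$.*

The second lemma concerns pairs of noise vectors whose sum exceeds a detection threshold. Their mass can be charged to the errors of any estimator, whatever the coupling between the two vectors.

**Lemma 2** *Under the assumptions of Theorem 1, set $\delta=10^{-6}e^{-2\ell}$ and $d_i=\sqrt{c_i^2+10^4L}$. Let $\mu_1,\mu_2\in[0,1]$. Let $\nu$ be a measure on triples $(x,y,i)$ whose $x$- and $y$-marginals are at most $\mu_1\gamma$ and $\mu_2\gamma$. Assume that, almost everywhere,*

$$x_iy_i>0,\qquad |x_i|+|y_i|\ge d_i,\qquad |x_i|,|y_i|\in[d_i/4,H].\tag{2}$$

*Then $|\nu|\le\mu_1\alpha+\mu_2\eta+7\delta$.*

The max-flow min-cut theorem turns this bound on couplings into two rectangles. Their half-widths are the vectors $t$ and $u$ of Proposition 1.

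Several tools have earlier sources. Producing many near-maximisers by a small Gaussian perturbation is an idea of Chatterjee (2008), developed by Ding et al. (2015). Posterior resampling combined with a second moment bound recalls Mossel et al. (2022). The duality between couplings and sets goes back to Strassen (1965). To place exact zeros in a prior, we use the lattice smoothing of Micciancio and Regev (2007) and the randomised rounding of Peikert (2010).

For a common threshold, Theorem 1 has the following form.

**Corollary 1** *Let $\alpha=\eta\le1/6$, and let $q$ be the $1-\alpha$ quantile of $\|Z\|_\infty$. In case (F) or (S), let $c^*$ be the infimum, over all estimators, of the common thresholds $c_1=\dots=c_p$. Then*

$$4q^2-C\ell\le(c^*)^2\le4q^2,\qquad\text{and hence}\qquad 2q-\frac{C\ell}{2q}\le c^*\le2q.$$

*In case (S), $\ell\le\log((2+q)/\alpha^2)$. For fixed $\alpha$, it follows that $c^*=2q-O((\log q)/q)$ as $q\to\infty$, uniformly over all dimensions and all full-rank designs.*

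## 4 Comparison with other active set estimators

### 4.1 Comparison with the estimator of Tardivel, Servien and Concordet

In our notation, their thresholds are $c^{\rm TSC}=t+z_{1-\eta/p}\mathbf 1$, for an optimised $t$ with $a(t)=\alpha$. Let $\phi$ be continuous and coordinatewise nondecreasing on $[0,\infty)^p$, and tend to infinity at infinity. Their criteria $\phi(c)=\|(\sigma_ic_i)_i\|_r$ are examples.

**Corollary 2** *Let $\alpha=\eta\le1/6$. The minimum of $\phi(t+u)$ over $t,u\ge0$ with $a(t)\le\alpha$ and $\bar a(u)\le\eta$ is attained. For a minimiser, $\hat{\mathcal A}_t$ satisfies (S) and (D) with thresholds $c^\phi=t+u$. Moreover,*

$$\phi(c^\phi)\le\phi(c^{\rm TSC})\qquad\text{and}\qquad\phi(c^\phi)\le\phi(c^+)$$

*for the thresholds $c$ of every estimator covered by Theorem 1.*

As an example, fix $\alpha=\eta\le1/6$ and take the correlation structure of their first simulation: $R_{ij}=\varrho\in(0,1)$ for $i\ne j$. Then $\kappa=1/(1-\varrho)$, and $Z_i=\sqrt\varrho\,\xi_0+\sqrt{1-\varrho}\,\xi_i$ with independent standard normal $\xi_i$. Hence

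$$\|Z\|_\infty=\sqrt{2(1-\varrho)\log p}+\sqrt\varrho\,|\xi_0|+o_{\mathbb P}(1).$$

By Corollary 1, the optimum over all estimators is

$$c^*=2\sqrt{2(1-\varrho)\log p}+2\sqrt\varrho\,z_{1-\alpha/2}+o(1).$$

In comparison, $\max_ic_i^{\rm TSC}\ge(1+\sqrt{1-\varrho})\sqrt{2\log p}+O(1)$. For $\varrho=0.9$, this is asymptotically more than twice the optimum.

### 4.2 Comparison with estimators that do not use fixed cut-offs

The remainder in Theorem 1 corresponds to a gain that other estimators can actually achieve.

**Theorem 2** *Fix $\alpha=\eta\le1/6$. For all sufficiently large $p$ and every $k\in[\log p,p]$, there are a design with $\kappa=k$ and an estimator satisfying (F) and (D) with a common threshold $c$, such that the following holds. Any lasso-type estimator satisfying (F) and (D) with thresholds $c'$ has*

$$\max_i(c_i')^2\ge c^2+\frac{\log k}{200}.$$

*When $k=\log p$, the estimator constructed also satisfies (S).*

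For these designs, $\ell\le2\log k+O(1)$ in both cases. Therefore $C\ell$ cannot be replaced by $o(\ell)$ in either case of Theorem 1. Taking $k=p$ shows that the term $\log\kappa$ is necessary under (F). Taking $k=\log p$ shows that a remainder of order $\log\log p$ is necessary under (S).

## 5 Conclusions

For every full-rank design, lasso-type estimators match the squared detection thresholds of any competitor up to an additive term of order $\log\kappa+\log\log p$. With control of signs, this term is at most of order $\log\log p$. Both orders are attained.

The constant $C$ has not been optimised and is too large to give useful numerical bounds for moderate $p$. We do not know whether the term $\log\log p$ is needed when $\kappa$ stays bounded. Nor do we know whether the random choice between two vectors $t$ is needed when $\alpha\ne\eta$.

## 6 Appendix

Rescaling the coefficients allows us to assume $\sigma_i=1$. The residual $Y-X\hat\beta$ is independent of $\hat\beta$, and its law does not depend on $\beta^*$. Every estimator is therefore a function of $\hat\beta\sim\mathcal N(\beta^*,R)$ and an independent variable $\omega$ with a fixed law.

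We write $\varphi_K$ for the density of $\mathcal N(0,K)$. We use the bound $2\bar\Phi(r)\le e^{-r^2/2}$ for $r\ge0$, and the following classical inequalities.

**Lemma A**

*1) (Borell, 1975) If $F$ is a 1-Lipschitz function of a standard Gaussian vector and $r\ge0$, then $\mathbb P(F>s+r)\le\bar\Phi\big(\bar\Phi^{-1}(\mathbb P(F>s))+r\big)$. Also, $\mathbb P(F>\mathbb EF+r)\le e^{-r^2/2}$ (Boucheron et al., 2013).*

*2) (Anderson, 1955) If $B$ is convex and symmetric, then $\gamma(B+v)\le\gamma(B)$ for every $v$.*

*3) (Ehrhard, 1983) If $B,B'$ are convex, then $2\Phi^{-1}(\gamma((B+B')/2))\ge\Phi^{-1}(\gamma(B))+\Phi^{-1}(\gamma(B'))$.*

*4) (Slepian, 1962) For a centred Gaussian vector with unit variances, increasing the correlations makes the maximum stochastically smaller.*

The variable $\max_i(|Z_i|-t_i)$ is a 1-Lipschitz function of a standard Gaussian vector. Moreover, $-(\log\bar\Phi)'\ge1/2$ on $[0,\infty)$. Hence, for $r\ge0$,

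$$a(t)\le\tfrac12\quad\Longrightarrow\quad a(t+r\mathbf 1)\le\min\{\bar\Phi(r),\,e^{-r/2}a(t)\}.\tag{3}$$

**Proof (Proposition 1)** If $|Z_i|\le t_i<|\hat\beta_i|$, then $\hat s_i\beta_i^*\ge|\hat\beta_i|-|Z_i|>0$. This gives (S). If $|\beta_i^*|>t_i+u_i$ and $-\operatorname{sign}(\beta_i^*)Z_i\le u_i$, then $|\hat\beta_i|>t_i$. This gives (D). □

**Proof (Lemma 1)** Split $\nu$ into the pieces on which $h\le|x_i|<2h$, with $h=25\sqrt L\,2^k$ and $k\ge0$. At most $\log_2H\le1/(3\delta)$ pieces are non-zero. Fix one, and write its $x$-marginal as $f\gamma$. The functions $f$ of the different pieces sum to at most $1$.

Set $\theta=8\sqrt L/h<1$, $r=\sqrt{1-\theta^2}$ and $M(z,\cdot)=\mathcal N(rz,\theta^2R)$. The kernel $M$ is reversible with respect to $\gamma$. Draw $\xi\sim\gamma$ independently of $(x,i)$, and put $z=rx+\theta\xi$. The $(z,x)$-marginal is then

$$f(x)\,\gamma(dz)M(z,dx),\tag{4}$$

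and the $z$-marginal is $F\gamma$, with $F=Mf$. Using only $z$, draw $x'$ from $f(x')M(z,dx')/F(z)$. The $(z,x')$-marginal is again (4), so the $x'$-marginal is $f\gamma$.

We keep the outcome only if

$$F(z)\ge\delta^2,\qquad|\xi_i|\le3\sqrt L,\qquad|x_i'-rz_i|\le3\theta\sqrt L.$$

The first two conditions remove masses at most $\delta^2$ and $\delta^{9/2}$. Where the first holds, the conditional law of $x'$ is at most $\delta^{-2}f(x')M(z,dx')$. The third condition therefore removes a further mass at most $\delta^{-2}\delta^{9/2}$. Each piece loses at most $3\delta^2$, which proves a).

We have $x_i'-x_i=(x_i'-rz_i)+r\theta\xi_i-\theta^2x_i$. On the outcomes kept,

$$|x_i'-x_i|\le6\theta\sqrt L+2h\theta^2=176L/h\le352L/|x_i|.$$

This proves b).

If $i=j$ and $|\xi_j|\le3\sqrt L$, then

$$|x_j-rz_j|=|\theta^2x_j-r\theta\xi_j|\ge5\theta\sqrt L.$$

By (4), the $z$-marginal of this event is at most $\delta^{25/2}\gamma$. Now apply the bound on the conditional law of $x'$, together with $\gamma M=\gamma$. The $x'$-marginal of the outcomes kept with $i=j$ is at most $\delta^{21/2}f\gamma$. Summing over the pieces proves c). □

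**Proof (Lemma 2)**

*Step 1: resampling.* Since $d_i/4\ge25\sqrt L$, Lemma 1 applies to the $(x,i)$- and $(y,i)$-marginals of $\nu$. Apply the two kernels independently, given $(x,y,i)$. Let $\nu'$ be the resulting measure on the new triples, which we again write $(x,y,i)$.

We have $|\nu'|\ge|\nu|-2\delta$. The two vector marginals of $\nu'$ are at most $\mu_1\gamma$ and $\mu_2\gamma$. After restriction to $\{i=j\}$, both are at most $\delta^{10}\gamma$.

Each marked coordinate has moved by at most $\min\{15\sqrt L,\,1408L/d_i\}$. Also, $d_i-c_i\ge5000L/d_i$, and (2) gives $d_i\le2H$. Thus, $\nu'$-almost everywhere,

$$x_iy_i>0,\qquad10\sqrt L\le|x_i|,|y_i|\le2H,\qquad|x_i|+|y_i|\ge c_i+\sqrt\delta.\tag{5}$$

*Step 2: a prior.* Set $\epsilon=\delta^3$ and $\rho=\sqrt{1-2\epsilon}$. Let $\tau=0$ in case (S) and $\tau=\delta^2$ in case (F). In case (F), $I\preceq\kappa R\preceq R/\delta$. In both cases, therefore,

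$$K:=\rho^2R+\tau^2I\preceq(1-\epsilon)R.$$

The matrix $\Pi=(K^{-1}-R^{-1})^{-1}$ satisfies $K\preceq\Pi\preceq R/\epsilon$.

Draw $b$ uniformly from $[-1/\epsilon,1/\epsilon]^p$, and then $z$ from $\mathcal N(b,\Pi+R)$. Compute the estimator from $\hat\beta=z$ and an independent $\omega$. Put

$$\Delta=\Pi(\Pi+R)^{-1}(z-b),\qquad m=b+\Delta.$$

The vector $\Delta$ is centred and independent of $b$, with variance $\Pi-K\preceq R/\epsilon$. The Gaussian Bayes formula reads

$$\varphi_\Pi(\beta-b)\,\varphi_R(z-\beta)=\varphi_{\Pi+R}(z-b)\,\varphi_K(\beta-m).\tag{6}$$

We now define a parameter $\beta(x)$ for each $x\in\mathbb R^p$.

In case (S), let $\beta(x)=m+\rho x$. Take $x\sim\gamma$ independent of everything else. By (6), the conditional law of $z$ given $(b,\beta(x))$ is $\mathcal N(\beta(x),R)$. The events in (S) and (D), evaluated at $\beta(x)$, therefore fail with probabilities at most $\alpha$ and $\eta$.

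In case (F), we round to the lattice $\epsilon\mathbb Z$. By Poisson summation,

$$\Theta(v):=\epsilon\sum_{g\in\epsilon\mathbb Z}\varphi_{\tau^2}(g-v)=1+2\sum_{k\ge1}e^{-2\pi^2k^2/\delta^2}\cos(2\pi kv/\epsilon).$$

Since $1/\delta\ge\log(ep)$, we get $|\Theta(v)-1|\le e^{-1/\delta^2}\le\delta/p$. Let $N_v$ be the probability on $\epsilon\mathbb Z$ with masses $N_v(g)=\epsilon\varphi_{\tau^2}(g-v)/\Theta(v)$. Take uniform variables $\upsilon_1,\dots,\upsilon_p$ on $(0,1)$, independent of each other and of everything else. Define $\beta_j(x)$ as the $\upsilon_j$-quantile of $N_{m_j+\rho x_j}$.

For an independent $x\sim\gamma$, the conditional probability that $\beta(x)=\beta$, given $(b,z)$, is at most $(1-\delta)^{-1}\epsilon^p\varphi_K(\beta-m)$. By (6), the joint density of $(\beta(x),z)$ given $b$ is at most

$$(1-\delta)^{-1}\epsilon^p\varphi_\Pi(\beta-b)\,\varphi_R(z-\beta).$$

Because $\Pi\succeq\tau^2I$, the density $\varphi_\Pi$ is a mixture of translates of $\varphi_{\tau^2I}$. Hence

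$$\sum_{\beta\in\epsilon\mathbb Z^p}\epsilon^p\varphi_\Pi(\beta-b)\le(1+\delta/p)^p\le e^\delta.$$

As $e^\delta/(1-\delta)\le1+3\delta$, the events in (F) and (D), evaluated at $\beta(x)$, fail with probabilities at most $\alpha+\delta$ and $\eta+\delta$.

Define two random subsets of $\mathbb R^p$. Let $E_1$ be the set of $x$ for which the event in (F), or in (S) according to the case, fails at $\beta(-x)$. Let $E_2$ be the set of $y$ for which the event in (D) fails at $\beta(y)$.

In case (S), if some $j\in\hat{\mathcal A}$ has $\hat s_jm_j\le-2\sqrt L$, then $\gamma(E_1)\ge1-\delta$. On that event we enlarge $E_1$ to $\mathbb R^p$. By the symmetry of $\gamma$, in both cases,

$$\mathbb E\gamma(E_1)\le\alpha+\delta,\qquad\mathbb E\gamma(E_2)\le\eta+\delta.\tag{7}$$

*Step 3: weights.* For a triple satisfying (5), let $s=\operatorname{sign}(x_i)$ and

$$W=\epsilon^{-2}\,\mathbf 1\{s(m_i-\rho x_i)\in[-2\epsilon,0]\}.$$

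Given $\Delta$, the $m_j$ are independent and uniform on intervals of length $2/\epsilon$. Thus $\mathbb E(W\mid\Delta)\le1$, with equality when $|\Delta_i|\le1/(2\epsilon)$. Chebyshev's inequality gives

$$\mathbb EW\ge1-4\epsilon\ge1-\delta.\tag{8}$$

When $W\ne0$, it follows from (5) that

$$s(m_i-\rho x_i)\le0,\qquad sm_i\ge2\sqrt L,\qquad s(m_i+\rho y_i)\ge c_i+\sqrt\delta-8H\epsilon-2\epsilon>c_i.\tag{9}$$

In case (S), put $W_1=W_2=W$, and suppose that $W\ne0$. By (9), if $i\notin\hat{\mathcal A}$ then $y\in E_2$. If $i$ is selected with sign $s$, then $x\in E_1$. If it is selected with sign $-s$, then $E_1=\mathbb R^p$.

In case (F), put $W_1=W_2=0$ where $W=0$, and elsewhere

$$W_1=W\,\mathbf 1\{\beta_i(-x)=0\}/q_1,\qquad W_2=W\,\mathbf 1\{|\beta_i(y)|>c_i\}/q_2.$$

Here $q_1$ and $q_2$ are the probabilities of the two events with respect to $\upsilon_i$ alone. When $W\ne0$, each event allows a lattice value within $2\epsilon$ of the number being rounded. Consequently,

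$$q_1,q_2\ge\epsilon\varphi_{\tau^2}(2\epsilon)/(1+\delta)\ge\delta^2.$$

Averaging either weight over $\upsilon_i$ returns $W$, and $\hat{\mathcal A}$ does not depend on $\upsilon_i$. If $W_1\ne0$ and $i\in\hat{\mathcal A}$, then $x\in E_1$. If $W_2\ne0$ and $i\notin\hat{\mathcal A}$, then $y\in E_2$.

In both cases, the weights $W_1,W_2$ of a given triple depend only on $(m_i,\upsilon_i)$. They lie in $[0,\delta^{-8}]$ and have conditional mean at most $1$ given $\Delta$. Splitting according to whether $i$ is selected gives

$$\mathbb E\int W\,d\nu'\le\mathbb E\int W_1\mathbf 1_{E_1}(x)\,d\nu'+\mathbb E\int W_2\mathbf 1_{E_2}(y)\,d\nu'.\tag{10}$$

*Step 4: a second moment bound.* Let $f_j\gamma$ be the $x$-marginal of $\nu'$ restricted to $\{i=j\}$. Then $f_j\le\delta^{10}$ and $\sum_jf_j\le\mu_1$. Let $D_j(x)$ be $f_j(x)$ times the average of $W_1$ over the conditional law of $y$ given $x$ and $i=j$. The $x$-marginal of $W_1\nu'$ is $(\sum_jD_j)\gamma$.

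Fix $x$ and condition on $\Delta$. The variables $D_j(x)$ are independent, lie in $[0,\delta^{-8}f_j(x)]$, and have means at most $f_j(x)$. Their sum has mean at most $\mu_1$ and variance at most $\delta^{-8}\sum_jf_j(x)^2\le\delta^2$. It follows that

$$\mathbb E\int W_1\mathbf 1_{E_1}(x)\,d\nu'\le\mu_1\mathbb E\gamma(E_1)+\int\mathbb E\Big(\sum_jD_j-\mu_1\Big)_+d\gamma\le\mu_1\mathbb E\gamma(E_1)+\delta.$$

This bound needs no independence between $E_1$ and the weights. The same argument applies to $W_2$ and the $y$-marginal. Together with (7), (8) and (10), this yields

$$(1-\delta)(|\nu|-2\delta)\le\mu_1\alpha+\mu_2\eta+4\delta.$$

Since $|\nu|\le1$, the lemma follows. □

**Proof (Theorem 1)** Take $\delta$ and $d$ as in Lemma 2. In both cases $H=1000e^\ell\ge2w$. Lemma A then gives $\mathbb P(\|Z\|_\infty>H)\le e^{-H^2/8}\le\delta$.

*Step 1: a box of large probability.* Consider the event on which $\|Z\|_\infty\le H$ and $|Z_i|>d_i/2$ for some $i$. Let $I$ be the first such index. Apply Lemma 2, with $\mu_1=\mu_2=1$, to the law of $(Z,Z,I)$ restricted to this event. We obtain

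$$a(d/2)\le\alpha+\eta+8\delta\le1/2.$$

Since $d_i/4\ge25\sqrt L$, inequality (3) gives $a(3d/4)\le\delta$. Thus the box

$$B=\{x\mid\forall i,\ |x_i|\le\min(3d_i/4,H)\}$$

satisfies $\gamma(B)\ge1-2\delta$.

*Step 2: from couplings to rectangles.* Define the compact set

$$\mathcal S=\{(a(t),a(u))\mid t,u\in[0,H]^p,\ t+u\le d\}\cup\{(1,0),(0,1)\}.$$

We claim that, whenever $\mu_1,\mu_2\ge0$ and $\mu_1+\mu_2=1$,

$$\min_{(a_1,a_2)\in\mathcal S}(\mu_1a_1+\mu_2a_2)\le\mu_1\alpha+\mu_2\eta+9\delta.\tag{11}$$

Partition $B$ into finitely many rectangular cells of positive volume, with sides at most $\zeta$. Form a bipartite network on two copies of the partition. Join $Q$ to $Q'$, with infinite capacity, if some index $i$ satisfies $|x_i+y_i|\ge d_i$ throughout $Q\times Q'$. Label the edge with one such $i$. Join the source to $Q$ with capacity $\mu_1\gamma(Q)$, and $Q'$ to the sink with capacity $\mu_2\gamma(Q')$.

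Given a flow, spread its value on each edge according to $\gamma(\cdot\mid Q)\otimes\gamma(\cdot\mid Q')$, and attach the label $i$. The resulting measure has the marginal bounds of Lemma 2. It satisfies (2), because $|x_i+y_i|\ge d_i$ and $x,y\in B$. So every flow has value at most $\mu_1\alpha+\mu_2\eta+7\delta$.

The maximal flow equals the minimal cut (Ford and Fulkerson, 1956). Hence there are unions of cells $E$ and $F$, with no edge between them, such that

$$\mu_1(1-\gamma(E))+\mu_2(1-\gamma(F))\le\mu_1\alpha+\mu_2\eta+9\delta.$$

If $E$ or $F$ is empty, the point $(1,0)$ or $(0,1)$ proves (11). Otherwise, the absence of edges gives $|x_i+y_i|\le d_i+2\zeta$ for all $x\in E$, $y\in F$ and all $i$. Let $t$ and $u$ be the half-widths of the smallest boxes containing $E$ and $F$. Then $t,u\in[0,H]^p$ and $t+u\le d+2\zeta\mathbf 1$.

By Anderson's inequality, $a(t)\le1-\gamma(E)$ and $a(u)\le1-\gamma(F)$. Letting $\zeta\to0$, compactness and the continuity of $a$ prove (11).

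By (11) and the separation theorem, the convex hull of $\mathcal S$ contains a point that is at most $(\alpha+9\delta,\eta+9\delta)$. Write this point as a finite mixture of points of $\mathcal S$.

*Step 3: recovering the exact levels.* Set $r=\sqrt\delta$ and $\chi=1-e^{-r/2}\ge r/4$. To a point $(a(t),a(u))$ of the mixture, associate $t'=t+r\mathbf 1$, $u'=u+r\mathbf 1$ and the estimator $\hat{\mathcal A}_{t'}$. Since $L=2\ell+6\log10$ and $\ell\ge\log36$,

$$(t_i'+u_i')^2\le d_i^2+8rH+4r^2\le c_i^2+10^4L+9\le(c_i^+)^2.$$

By Proposition 1, the error probabilities of this estimator in (S) and (D), with thresholds $c^+$, are bounded by the pair $(a(t'),a(u'))$. To $(1,0)$ and $(0,1)$, associate $\hat{\mathcal A}_0$ and $\hat{\mathcal A}_\infty$, whose errors are bounded by these same pairs.

Call a point of the mixture good if both its coordinates are at most $1/2$. By (3), the new pair of a good point is at most $1-\chi$ times the old one. For any other point, the new pair is no larger than the old one. By Markov's inequality, these other points have total weight at most $2(\alpha+\eta+18\delta)\le3/4$.

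Multiply their weights by $1-\chi$, and renormalise the mixture. Its first coordinate is now at most

$$\frac{1-\chi}{1-3\chi/4}(\alpha+9\delta)\le(1-\chi/4)(\alpha+9\delta)\le\alpha,$$

because $\sqrt\delta\le10^{-3}\alpha\eta$. Likewise, its second coordinate is at most $\eta$.

The new pairs span a polygon in the plane. Moving from the mixture in the direction $(-1,-1)$, we reach a boundary point, which is a mixture of at most two pairs. This proves 1).

*Step 4: equal levels.* If $\alpha=\eta$, one of the new pairs has sum at most $2\alpha\le1/3$. It is therefore of the form $(a(t'),a(u'))$, with both coordinates below $1/2$. Ehrhard's inequality and the concavity of $\Phi$ on $[0,\infty)$ give

$$a(c^+/2)\le a\big((t'+u')/2\big)\le\tfrac12\big(a(t')+a(u')\big)\le\alpha.$$

This proves 2). □

**Proof (Corollary 1)** Proposition 1 with $t=u=q\mathbf 1$ gives $c^*\le2q$. Part 2) of Theorem 1 gives $(c^*)^2+C\ell\ge4q^2$. Finally, (3) gives $w\le q+\int_0^\infty\bar\Phi(r)\,dr\le q+1$. □

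**Proof (Corollary 2)** The constraint set is closed and non-empty, and the objective is continuous and tends to infinity at infinity. A minimiser therefore exists, and Proposition 1 applies to it. The pair defining $c^{\rm TSC}$ is feasible by the union bound. The pair $(c^+/2,c^+/2)$ is feasible by Theorem 1. □

**Proof (Theorem 2)** All limits are as $p\to\infty$, uniformly in $k$ and $\beta^*$.

*Step 1: the design.* Set $N=\lceil\log^4p\rceil$. For $v$ uniform on the unit sphere of $\mathbb R^N$ and a unit vector $u$, we have the standard bounds

$$\mathbb P(|\langle v,u\rangle|>s)\le2e^{-Ns^2/2},\qquad\mathbb P(|\langle v,u\rangle|\le s)\le s\sqrt N.$$

Draw $v_1,\dots,v_p$ independently from this law. With probability tending to one, the empirical frequencies of all half-spaces are within $O(\sqrt{N\log p/p})=o(p^{-1/3})$ of their probabilities (Vapnik and Chervonenkis, 1971). Using also a union bound over pairs, we can fix the $v_j$ so that:

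- (i) $|\langle v_i,v_j\rangle|\le\varrho:=3(\log p)^{-3/2}$ for $i\ne j$;
- (ii) if $\|u\|\ge\sqrt N$ and $s\ge0$, at most $(s+p^{-1/3})p$ indices have $|\langle v_j,u\rangle|\le s$;
- (iii) if $\|u\|\le5\sqrt N$, at most $3p^{1-1/200}$ indices have $|\langle v_j,u\rangle|>\frac12\sqrt{\log p}$.

Let $V$ have rows $v_j^T$. It is injective by (ii). Take

$$R=(1-1/k)VV^T+I/k,\qquad X=R^{-1/2},\qquad\Gamma=I.$$

Then $\sigma_i=1$, and $\kappa=k$ because $N<p$. We may write

$$\hat\beta=b+VG,\qquad b=\beta^*+\xi/\sqrt k,$$

with independent $G\sim\mathcal N(0,(1-1/k)I_N)$ and $\xi\sim\mathcal N(0,I_p)$.

Set $\epsilon=k^{-1/4}$ and $f=k^{-1/500}$. Define $q_0$, $t_0$ and $t_1$ by

$$p\bar\Phi(q_0)=10,\qquad fp\,\bar\Phi(t_0)=p\,\bar\Phi(t_1)=\alpha/10.$$

As $s\to0$, we have $\bar\Phi^{-1}(s)^2=2\log(1/s)-\log\log(1/s)+O(1)$. Thus $t_1^2=q_0^2+O(1)$ and $t_0^2=q_0^2-(\log k)/250+O(1)$. For $c=t_0+t_1$ and large $p$,

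$$c^2\le2t_0^2+2t_1^2\le4q_0^2-(\log k)/200.\tag{12}$$

*Step 2: lasso-type estimators need $\max_ic_i'\ge2q_0$.* Otherwise, (F) and (D) would give $\mathbb P(\hat{\mathcal A}\ne\mathcal A)\le1/3$ for every $\beta^*\in\{0,2q_0\}^p$. Draw $\beta^*$ uniformly from this set, and condition on the vector $t$ of the estimator.

Call $i$ hard if either $t_i\le q_0$ and $\beta_i^*=0$, or $t_i>q_0$ and $\beta_i^*=2q_0$. The indices are hard independently with probability $1/2$, and independently of $Z$. A hard index with $-3q_0\le Z_i<-q_0$ is misclassified.

With probability tending to one, there are at least $p/3$ hard indices and $\|Z\|_\infty\le3q_0$. Fix a set of $\lceil p/3\rceil$ indices. By (i) and Slepian's inequality, the probability that none of them has $Z_i<-q_0$ is at most

$$\mathbb E\left[\Phi\left(\frac{q_0-\sqrt\varrho\,\xi_0}{\sqrt{1-\varrho}}\right)^{\lceil p/3\rceil}\right],\qquad\xi_0\sim\mathcal N(0,1).$$

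This tends to $e^{-10/3}$, because $\varrho q_0^2\to0$. The error probability is thus at least $1-e^{-10/3}-o(1)>1/3$, a contradiction. By (12), it remains to construct an estimator with threshold $c$.

*Step 3: the estimator.* On the affine space $\hat\beta+V\mathbb R^N$, let the distance between $h$ and $h+Vu$ be $\|u\|$. Call $h$ sparse if the set $J_h=\{j\mid|h_j|<2\epsilon\}$ has at least $fp$ elements. By (ii), two sparse vectors at distance at least $\sqrt N$ satisfy

$$|J_h\cap J_{h'}|\le(4\epsilon+p^{-1/3})p\le f^2p/2.$$

We count such vectors as in the Johnson bound of coding theory. Given $M$ sparse vectors at mutual distances at least $\sqrt N$, put $S=\sum_h|J_h|/p\ge Mf$. Cauchy–Schwarz, applied to $\sum_h\mathbf 1_{J_h}$, gives $S^2\le S+M^2f^2/2\le S+S^2/2$. Hence $M\le2/f$.

Let $P$ be the orthogonal projection with kernel $V\mathbb R^N$. Scan the vectors $P\hat\beta+Vu$, $u\in\mathbb Q^N$, in a fixed order. Keep each sparse vector that is at distance at least $\sqrt N$ from those already kept. This produces a list $\mathcal L$ of at most $2/f$ vectors, which is a measurable function of $P\hat\beta=Pb$. Sparsity is an open condition, so every sparse vector is within $\sqrt N$ of $\mathcal L$.

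Flag the index $i$ if some $h\in\mathcal L$ within distance $3\sqrt N$ of $\hat\beta$ has $|h_i|\le\sqrt{\log p}$. Set $T_i=t_1$ for flagged indices and $T_i=t_0$ for the others. The estimator is

$$\hat{\mathcal A}=\{i\mid|\hat\beta_i|>T_i\},\qquad\hat s_i=\operatorname{sign}(\hat\beta_i).$$

For the analysis, let $D$ be the set of $i$ such that $|h_i-b_i|>\frac12\sqrt{\log p}$ for some $h\in\mathcal L$ within distance $5\sqrt N$ of $b$. This set is independent of $G$. By (iii),

$$|D|\le6p^{1-1/200}/f\le p^{1-1/400}.$$

With probability tending to one, therefore, $|\langle v_i,G\rangle|\le\sqrt{(2-1/200)\log p}$ for all $i\in D$. On the other hand, $t_0^2\ge(2-1/250-o(1))\log p$. Since $k\ge\log p$, the event

$$\Omega=\Big\{\|G\|\le2\sqrt N,\quad\|\xi\|_\infty\le2\sqrt k,\quad\max_{i\in D}|Z_i|\le t_0,\quad\|Z\|_\infty\le t_1\Big\}$$

has probability at least $1-\alpha/5-o(1)$.

*Step 4: property (D).* On $\Omega$, a flagged index outside $D$ has $|b_i|\le\frac32\sqrt{\log p}$, and so $|\beta_i^*|\le\frac32\sqrt{\log p}+2<c$. An index with $|\beta_i^*|>c$ is therefore unflagged or belongs to $D$. In the first case, $|\hat\beta_i|>c-t_1=t_0$. In the second, $|\hat\beta_i|>c-t_0=t_1$. It is selected in both cases.

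*Step 5: properties (F) and (S).* Let $J=\{i\mid|\beta_i^*|\le\epsilon\}$. We show that $|Z_i|\le T_i$ on $J$ with large probability.

If $|J|<2fp$, a union bound gives $\max_{i\in J}|Z_i|\le t_0$ with probability at least $1-2\alpha/5$.

Suppose that $|J|\ge2fp$. By Markov's inequality, with probability tending to one, at least half of the $j\in J$ have $|\xi_j|<k^{1/4}$. Then $b$ is sparse, so some $h\in\mathcal L$ is within $\sqrt N$ of $b$. On $\Omega$, this $h$ is within $3\sqrt N$ of $\hat\beta$, and each $i\in J\setminus D$ satisfies

$$|h_i|\le\epsilon+2+\tfrac12\sqrt{\log p}\le\sqrt{\log p}.$$

These indices are flagged, so $|Z_i|\le t_1=T_i$. The indices of $J\cap D$ have $|Z_i|\le t_0\le T_i$.

In both situations, with probability at least $1-3\alpha/5-o(1)$, the event $\Omega$ holds and $|Z_i|\le T_i$ for all $i\in J$. Every selected index of $J$ then has $\hat s_i\beta_i^*>0$. This proves (F).

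A sign error outside $J$ requires $|Z_i|>t_0+\epsilon$. When $k=\log p$, we have $t_1-t_0=O(\log\log p/\sqrt{\log p})=o(\epsilon)$. Such an error is then impossible on $\Omega$, which proves (S). □

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

Ding, J., R. Eldan, and A. Zhai (2015). On multiple peaks and moderate deviations for the supremum of Gaussian field. *Annals of Probability* 43, 3468–3493.

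Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53, 281–301.

Ford, L. R. and D. R. Fulkerson (1956). Maximal flow through a network. *Canadian Journal of Mathematics* 8, 399–404.

Fromont, M., M. Lerasle, and P. Reynaud-Bouret (2016). Family-wise separation rates for multiple testing. *Annals of Statistics* 44, 2533–2563.

Gao, M. and B. Aragam (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gao, Z. and S. Stoev (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26, 2605–2638.

Lehmann, E. L., J. P. Romano, and J. P. Shaffer (2005). On optimality of stepdown and stepup multiple test procedures. *Annals of Statistics* 33, 1084–1108.

Li, L. and Y. Dong (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

Meinshausen, N., M. H. Maathuis, and P. Bühlmann (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Annals of Statistics* 39, 3369–3391.

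Micciancio, D. and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing* 37, 267–302.

Mossel, E., J. Niles-Weed, N. Sun, and I. Zadik (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. In *Advances in Cryptology, CRYPTO 2010*, 80–97.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 463–501.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 423–439.

Tardivel, P. J. C., R. Servien, and D. Concordet (preprint). Non-asymptotic active set properties of lasso-type estimators in small-dimension.

Tardivel, P. J. C., R. Servien, and D. Concordet (2021). Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. *Journal de la Société Française de Statistique* 162(1), 2–21.

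Vapnik, V. N. and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.
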